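\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\SH}{\mathcal{S}^{\mathrm{H}}}
\newcommand{\SJ}{\mathcal{S}^{\mathrm{HJ}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}[1]{$(\mathbf{A}_{#1})$}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}

\title[Sharp rates for operator splitting]{Operator Splitting for Viscous Hamilton--Jacobi Equations: Sharp Rates for Differences of Semiconvex Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
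We study the splitting of $u_t+H(x,Du)=\eps\Delta u$ on $\R^d\times(0,T)$ into first-order steps and heat steps of length $h$. The initial datum is only Lipschitz, and $H$ need not be convex or coercive. We assume standard Lipschitz bounds on $H$ and that, for bounded momenta, it is a difference of semiconvex functions. We prove that the $L^\infty$ error is $\mathcal{O}(\min\{h,\sqrt{\eps T}\})$, so the scheme has order one uniformly in $\eps\in[0,1]$. For the convex Hamiltonians for which Bensoussan, Nguyen, Tran and Tu obtained the rates $(\eps h)^{1/5}$ and $(\eps h)^{1/3}$, the error is $\mathcal{O}(\min\{h,\sqrt{\eps h}\})$. Both bounds are optimal in the worst case over their classes, for every relation between $\eps$ and $h$. For $C^{1,\gamma}$ Hamiltonians, the optimal worst-case order that is uniform in $\eps$ is $(1+\gamma)/2$.
\end{abstract}

\maketitle

\section{Introduction}

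Fix $T>0$ and $\eps\in[0,1]$. Given a Hamiltonian $H:\R^d\times\R^d\to\R$ and a Lipschitz function $u_0$, we consider the Cauchy problem
\begin{equation}\label{eq:main}
\begin{cases}
u_t+H(x,Du)=\eps\Delta u &\text{in }\R^d\times(0,T),\\
u(\cdot,0)=u_0 &\text{on }\R^d.
\end{cases}
\end{equation}
When $H$ is convex in the momentum, $u$ is the value of a stochastic control problem. Nonconvex Hamiltonians arise in zero-sum differential games and in front propagation. Splitting methods treat the diffusion and the Hamiltonian alternately, so that any solver for first-order equations can be used for \eqref{eq:main}. We ask how much accuracy this costs when the data are rough and the viscosity may be small.

Product formulas for first-order equations were studied in \cite{Sou85,JKR}, and convergence of monotone schemes for second-order equations follows from \cite{BS}. For smooth solutions, splitting methods can be shown to have their classical orders; see \cite{HLR} for Burgers-type equations. The quantitative results for Lipschitz data that are closest to ours use convexity. Huang, Liang and Zariphopoulou \cite{HLZ} proved one-sided rates $1/4$ and $1/10$ for a scheme based on the Hopf--Lax formula, and general convex monotone semigroups are treated in \cite{BJKL}. Kupper, Nendel and Sgarabottolo \cite[Theorem~3.3]{KNS} proved order one, for general L\'evy noise, when $H$ is convex and independent of $x$.

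Our starting point is the work of Bensoussan, Nguyen, Tran and Tu \cite{BNTT}. For uniformly convex $C^2$ Hamiltonians $H(x,p)$, their main theorem states that the splitting approximation $v$ with step $h$ satisfies
\begin{equation}\label{eq:old}
-CT\eps h\le u-v\le C(T\eps h)^{1/5}.
\end{equation}
The exponent becomes $1/3$ for semiconcave data, and $1/2$ for semiconcave periodic data in $L^1$. They leave the optimal rates as an open question.

In this paper we find these rates, and we show that first-order convergence does not depend on convexity. Convexity does affect the size of the worst-case error when $\eps$ is much smaller than $h$.

\subsection{The Splitting Scheme}
Let $\SH_t=e^{\eps t\Delta}$ be the heat semigroup, and let $\SJ_t$ be the semigroup of viscosity solutions of $u_t+H(x,Du)=0$. For $n\in\mathbb N$, put $h=T/n$ and $t_i=ih$. The scheme of \cite{BNTT} and its error are
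\begin{equation}\label{eq:scheme}
v(\cdot,t_i)=\big(\SH_h\circ\SJ_h\big)^iu_0,
\qquad
E=\max_{1\le i\le n}\|u(\cdot,t_i)-v(\cdot,t_i)\|_{L^\infty(\R^d)}.
\end{equation}
Both substeps are taken to be exact.

\subsection{Assumptions and Main Results}
Write $Q_R=\R^d\times B_R$. Convexity and semiconvexity on $Q_R$ always refer to the pair $(x,p)$.
\begin{itemize}
\item[\A1] $H\in W^{1,\infty}(Q_R)$ for every $R>0$, and $|D_xH(x,p)|\le\Lambda(1+|p|)$ a.e.\ for some $\Lambda\ge0$.
\item[\A2] For every $R>0$ there are $\Phi\in W^{1,\infty}(Q_R)$ and $K\ge0$ such that both functions $\Phi\pm H+\frac K2|x|^2$ are convex on $Q_R$.
\end{itemize}
Given \A1, condition \A2 says that $H=H_1-H_2$ on each $Q_R$, with $H_1,H_2\in W^{1,\infty}(Q_R)$ semiconvex. In one direction take $H_1=(\Phi+H)/2$ and $H_2=(\Phi-H)/2$; in the other take $\Phi=H_1+H_2+C|p|^2$. In particular, \A2 holds whenever $D^2H$ is bounded on each $Q_R$.

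This class is a vector space. It is closed under finite maxima and minima, because
\[
\max\{H_1-H_2,\,G_1-G_2\}=\max\{H_1+G_2,\,G_1+H_2\}-(H_2+G_2).
\]
It contains $V(x)|p|$ for $V\in W^{2,\infty}(\R^d)$ of arbitrary sign. It also contains the Isaacs Hamiltonians
\[
H(x,p)=\min_{1\le k\le m}\ \sup_{\alpha}\big\{-f_k(x,\alpha)\cdot p-g_k(x,\alpha)\big\}
\]
whose coefficients are bounded in $W^{2,\infty}(\R^d)$ uniformly in $\alpha$.

\begin{thm}\label{thm:main}
Assume \A1--\A2, and let $u_0$ be Lipschitz with constant $L$. Then
\begin{equation}\label{eq:rate}
E\le C\min\{h,\sqrt{\eps T}\},
\end{equation}
where $C$ depends only on $d,T,H$ and $L$. If $H=H(p)$ and $DH$ is $M$-Lipschitz on $B_{L+1}$, then
\begin{equation}\label{eq:explicit}
E\le\min\Big\{\tfrac12ML^2h,\ 3L\sqrt{d\eps T}\Big\}.
\end{equation}
\end{thm}

The first bound in \eqref{eq:explicit} does not involve the dimension, the horizon or the viscosity. For $H=|p|^2/2$ it agrees with the bound of \cite{KNS}. Without \A2 we have the following estimate.

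\begin{cor}\label{cor:holder}
Assume \A1, let $u_0$ be Lipschitz with constant $L$, and let $\gamma\in[0,1)$. If $\gamma>0$, assume also that $DH$ is uniformly $\gamma$-H\"older on each $Q_R$. Then
\[
E\le Ch^{(1+\gamma)/2}.
\]
Here $C$ depends only on $d,T,L,\Lambda$ and $\|H\|_{C^{1,\gamma}(Q_{R'})}$ for some $R'=R'(T,L,\Lambda)$. For $\gamma=0$ this norm is read as the $W^{1,\infty}$ norm.
\end{cor}

Our second upper bound uses a convexity assumption.
\begin{itemize}
\item[\A3] For every $R>0$ there is $K_*\ge0$ such that $H+\frac{K_*}2|x|^2$ is convex on $Q_R$.
\end{itemize}
Together with \A1, this implies \A2 with $\Phi=H$ and $K=2K_*$. The hypotheses of \cite[Theorem~1.1]{BNTT} imply \A1. They also require $D^2_{pp}H\succeq\theta\,\mathbb I_d$ and $|D^2_{xx}H|,|D^2_{xp}H|\le\Lambda_H$, which give \A3 with $K_*=\Lambda_H+\Lambda_H^2/\theta$. Thus Theorem~\ref{thm:main} and the next proposition both cover the setting of \eqref{eq:old}.

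\begin{prop}\label{prop:convex}
Assume \A1 and \A3, and let $u_0$ be Lipschitz with constant $L$. There is $C=C(d,T,H,L)$ such that the following hold for $i=1,\dots,n$.
\begin{itemize}
\item[(i)] For all $x\in\R^d$,
\[
-C\eps h\le u(x,t_i)-v(x,t_i)\le C\min\{h,\sqrt{\eps h}\}.
\]
\item[(ii)] If $H(\cdot,p)$ and $u_0$ are $\mathbb Z^d$-periodic and $\Delta u_0\le K_0$ in the sense of distributions, then
\[
\|u(\cdot,t_i)-v(\cdot,t_i)\|_{L^1(\T^d)}\le(K_0+C)\,\eps h .
\]
\end{itemize}
\end{prop}

The left inequality in (i) is the one in \eqref{eq:old}, under weaker hypotheses. Our last theorem shows that all of the rates above are attained. It is stated for $d=1$; functions of $x_1$ alone give examples in every dimension.

\begin{thm}\label{thm:sharp}
Let $d=1$ and $\eps\in(0,1]$. There is a universal constant $c>0$ such that the following hold.
\begin{itemize}
\item[(i)] For all $\eps,T,n$ there are a smooth $H=H(p)$ with $|H''|\le1$ and a $1$-Lipschitz $u_0$ such that $E\ge c\min\{h,\sqrt{\eps T}\}$.
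\item[(ii)] Let $T=1$ and $\gamma\in[0,1)$. For every $n$ there are $\eps$ and a smooth $H=H(p)$ with $\|H\|_{C^{1,\gamma}(\R)}\le24$ such that $E\ge ch^{(1+\gamma)/2}$ for $u_0=|x|$.
\item[(iii)] For $H=p^2/2$ and $u_0=-|x|$, we have $E\ge\frac1{2\pi}\min\{h,\sqrt{\eps h}\}$.
\item[(iv)] For $H=p^2/2$ and $h\le\eps$, there is a $1$-Lipschitz $u_0$ such that
\[
\|u(\cdot,t_i)-v(\cdot,t_i)\|_\infty\ge h\big(\tfrac12-(h/\eps)^{1/3}\big)\qquad\text{for all }i=1,\dots,n.
\]
\item[(v)] Let $H=p^2/2$, and let $u_0$ be smooth, $1$-periodic and nonconstant, with $|u_0''|\le1/(2T)$. There are $c_0,h_0>0$, depending only on $u_0$ and $T$, such that $\|u(\cdot,T)-v(\cdot,T)\|_{L^1(\T)}\ge c_0\eps h$ for $h\le h_0$.
\end{itemize}
\end{thm}

Part (iv) shows that the factor $\frac12$ in \eqref{eq:explicit} is the best possible. In (i), (ii) and (iv) the example depends on the parameters, so these are worst-case statements. In (iii) and (v) the Hamiltonian and the datum are fixed.

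\subsection{Approach}
We do not estimate the error one step at a time. For Lipschitz data a single step can already produce an error of order $h$, so a uniform bound on the local error cannot be summed. Instead, we realize both $u$ and $v$ as final values of solutions of
\[
w_s+a(s)H(x,Dw)=b(s)\Delta w,
\]
with the same coefficient $b$ and two different coefficients $a$. The primitives of these two coefficients differ by a function $\eta$ with $|\eta|\le h$.

We interpolate between the two coefficients, and let $z$ be the derivative of $w$ along the interpolation. Since the Poisson bracket of $H$ with itself vanishes, the source in the linearized equation for $z+\eta H(x,Dw)$ is $\eta b$ times a quadratic expression in $D^2w$. Adding $h\Phi(x,Dw)$ absorbs this source. The maximum principle then gives $|z|\le Ch$, with no need for a uniform bound on $D^2w$.

Several ingredients come from earlier work. The view of splitting as a change of time is due to Gy\"ongy and Krylov \cite{GK}. For first-order equations with $H=H(p)$ a difference of convex functions, Lipschitz dependence on the primitive of $a$ is due to Lions and Souganidis \cite{LS,Sou19}. Proposition~\ref{prop:schedules}(i) is a counterpart of their estimate with diffusion and $x$-dependence, for $a\ge0$. Corollary~\ref{cor:holder} is an interpolation argument in the spirit of \cite{LSS}. Differentiating in a parameter and exploiting the dissipation of functions of $(x,Dw)$ are standard in the adjoint method of Evans \cite{Evans}, and Proposition~\ref{prop:schedules}(iii) is his vanishing viscosity argument in maximum principle form. In the convex case we also use an idea of \cite{KNS}: the two orderings of the scheme bracket the solution, and they differ only in their first and last factors.

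\subsection{Notations}
We denote by $B_R$ the open ball of radius $R$ about the origin, by $|D^2w|$ the Frobenius norm of the Hessian, and by $Z$ a standard Gaussian variable. We write $\osc f=\sup f-\inf f$. In Section~\ref{sec:error} we set
\begin{equation}\label{eq:R}
R_0=(L+2)e^{\Lambda T}-2,\qquad R=R_0+1 .
\end{equation}
The objects $\Phi,K,K_*$ correspond to this $R$, and $\osc\Phi$ is taken over $\R^d\times\overline B_{R_0}$.

\subsection{Organization of the paper}
Section~\ref{sec:error} contains the upper bounds. Section~\ref{sec:sharp} constructs the examples of Theorem~\ref{thm:sharp}, and Section~\ref{sec:conclusion} lists remaining questions.

\section{Error Analysis of the Splitting Scheme}\label{sec:error}

Throughout this section we assume \A1 and $\Lip(u_0)\le L$.

\subsection{Basic properties}
We use two standard facts about $w_s+aH(x,Dw)=b\Delta w$ with constants $a,b\ge0$; see \cite{CIL,Tran}. First, a continuous viscosity subsolution and supersolution that are Lipschitz in $x$, uniformly in time, remain ordered if they are ordered initially. Second, viscosity solutions are stable under locally uniform convergence of the solutions and of the equations. All solutions are taken in this Lipschitz class. In particular, the solution operators preserve order and commute with the addition of constants.

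A \emph{schedule} is a pair $(a,b)$ of nonnegative functions on $[0,N]$, $N\in\mathbb N$, that are constant on each interval $(j-1,j)$ and satisfy $\int_0^Na\le T$. We describe $a$ and $b$ by listing their values. We write $\cT[a,b]u_0=w(\cdot,N)$, where $w$ solves
\[
w_s+a(s)H(x,Dw)=b(s)\Delta w,\qquad w(\cdot,0)=u_0,
\]
successively on these intervals. An interval with values $(h,0)$ applies $\SJ_h$, and one with values $(0,\eps h)$ applies $\SH_h$. An interval with values $(h,\eps h)$ advances \eqref{eq:main} by time $h$, and one with values $(0,0)$ does nothing.

\subsection{Estimates for the regularized equation}
Fix $\chi\in C_c^\infty(\R^d;[0,1])$ with $\chi=1$ on $B_R$. For $\delta\in(0,1)$, let $H_\delta$, $\Phi_\delta$ and $u_{0,\delta}$ be the standard mollifications at scale $\delta$, in all variables, of $\chi(p)H(x,p)$, $\Phi$ and $u_0$. Then $H_\delta$ is bounded together with all its derivatives, and $|D_xH_\delta|\le\Lambda(2+|p|)$. Whenever \A2 or \A3 holds, $H_\delta$ and $\Phi_\delta$ have the same convexity properties, with the same constants, on $Q_{R-\delta}\supset\R^d\times\overline B_{R_0}$.

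Given a schedule, consider
\begin{equation}\label{eq:reg}
w_s+a(s)H_\delta(x,Dw)=(b(s)+\delta)\Delta w,\qquad w(\cdot,0)=u_{0,\delta}.
\end{equation}
On each strip $\R^d\times[j-1,j]$ this is a semilinear heat equation whose nonlinearity has bounded derivatives of all orders. The usual iteration of Duhamel's formula gives a unique solution, smooth on each strip. The function $w-u_{0,\delta}$ and all its $x$-derivatives are bounded and continuous on $\R^d\times[0,N]$. These bounds depend on $\delta$, and we use them only qualitatively.

The linearization of \eqref{eq:reg} is
\[
\cL=\partial_s+a(s)D_pH_\delta(x,Dw)\cdot D-(b(s)+\delta)\Delta .
\]
Its drift is bounded. So if $Y$ is bounded, continuous, and smooth in each open strip, the maximum principle gives
\begin{equation}\label{eq:mp}
\cL Y\le f(s)\quad\Longrightarrow\quad \sup Y(\cdot,s)\le\sup Y(\cdot,0)+\int_0^sf .
\end{equation}

\begin{lem}\label{lem:reg}
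The solution of \eqref{eq:reg} has the following properties.
\begin{itemize}
\item[(i)] $|Dw|\le R_0$.
\item[(ii)] $w(\cdot,N)\to\cT[a,b]u_0$ locally uniformly as $\delta\to0$.
\item[(iii)] Suppose that the schedule depends affinely on $\lambda\in[0,1]$. Then $w$ is Lipschitz and differentiable in $\lambda$, and $z=\partial_\lambda w$ is the bounded solution of
\begin{equation}\label{eq:z}
\cL z=-(\partial_\lambda a)H_\delta(x,Dw)+(\partial_\lambda b)\Delta w,\qquad z(\cdot,0)=0.
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
(i) Differentiating \eqref{eq:reg} in the direction of a unit vector $e$ gives
\begin{equation}\label{eq:grad}
\cL(e\cdot Dw)=-a\,e\cdot D_xH_\delta(x,Dw).
\end{equation}
By \eqref{eq:mp}, the function $g(s)=\|Dw(\cdot,s)\|_\infty$ satisfies $g(s)\le L+\Lambda\int_0^sa\,(2+g)$. Gr\"onwall's inequality yields $2+g\le(2+L)e^{\Lambda T}$.

(ii) By (i) and Duhamel's formula, $|w(x,s')-w(x,s)|\le C|s'-s|^{1/2}$ with $C$ independent of $\delta$. Hence the solutions are precompact for locally uniform convergence. On each strip, any limit is a viscosity solution of the equation with Hamiltonian $\chi H$. It is $R_0$-Lipschitz in $x$, so it also solves the equation with $H$. Uniqueness identifies the limit.

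(iii) The difference quotient of $w$ between $\lambda$ and $\lambda'$ solves a linear parabolic equation with bounded drift, bounded source and zero initial value. So $\lambda\mapsto w$ is Lipschitz in the supremum norm. The bounds on higher derivatives are uniform in $\lambda$, and interpolation shows that $Dw$ and $D^2w$ are continuous in $\lambda$ in the same norm. As $\lambda'\to\lambda$, the drift and the source therefore converge uniformly to those of \eqref{eq:z}. The solution $z$ of \eqref{eq:z} has bounded gradient, so the maximum principle shows that the difference quotients converge uniformly to $z$.
\end{proof}

For $F$ smooth near $\R^d\times\overline B_{R_0}$, define
\[
\cQ[F]=\sum_{k=1}^d\big\langle D^2F(x,Dw)\,\xi_k,\xi_k\big\rangle,\qquad \xi_k=(e_k,Dw_{x_k})\in\R^{2d},
\]
where $D^2F$ is the Hessian in $(x,p)$. Then $\cQ[F]\ge0$ for convex $F$. Moreover $\cQ[|x|^2/2]=d$ and $\cQ[|p|^2/2]=|D^2w|^2$. Consequently,
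\begin{align}
|\cQ[H_\delta]|&\le\cQ[\Phi_\delta]+dK&&\text{under \A2},\label{eq:Q2}\\
\cQ[H_\delta]&\ge-dK_*&&\text{under \A3}.\label{eq:Q3}
\end{align}
From now on, functions of $(x,p)$ are evaluated at $(x,Dw)$.

\begin{lem}[Commutator identity]\label{lem:comm}
For $F$ as above,
\[
\cL\big(F(x,Dw)\big)=a\,\big(D_pH_\delta\cdot D_xF-D_xH_\delta\cdot D_pF\big)-(b+\delta)\cQ[F].
\]
In particular, $\cL\big(H_\delta(x,Dw)\big)=-(b+\delta)\cQ[H_\delta]$.
\end{lem}

\begin{proof}
By the chain rule, the left-hand side equals
\[
\sum_{k=1}^dF_{p_k}\,\cL w_{x_k}+a\,D_pH_\delta\cdot D_xF-(b+\delta)\cQ[F].
\]
It remains to insert \eqref{eq:grad}.
\end{proof}

\subsection{Comparison of schedules}
With norms in $L^\infty(Q_R)$, set
\[
\Gamma=\|D_pH\|\,\|D_x\Phi\|+\|D_xH\|\,\|D_p\Phi\|,
\qquad C_1=\tfrac12R_0^2+T\Lambda R_0(R_0+2).
\]

\begin{prop}\label{prop:schedules}
Let $(a,b)$ and $(\tilde a,b)$ be schedules with $\int_0^Na=\int_0^N\tilde a=t$. Put
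\[
\beta=\int_0^Nb,\qquad\eta(s)=\int_0^s(\tilde a-a),\qquad\rho=\max_{[0,N]}|\eta| .
\]
\begin{itemize}
\item[(i)] Under \A2, $\ \|\cT[\tilde a,b]u_0-\cT[a,b]u_0\|_\infty\le\rho\,(\osc\Phi+\Gamma T+dK\beta)$.
\item[(ii)] Under \A3, if $\eta\ge0$, then $\cT[\tilde a,b]u_0\le\cT[a,b]u_0+dK_*\beta\rho$.
\item[(iii)] $\|\cT[a,b]u_0-\SJ_tu_0\|_\infty\le2\sqrt{C_1d\beta}$.
\end{itemize}
\end{prop}

\begin{proof}
For (i) and (ii), let $w$ solve \eqref{eq:reg} for the schedule $(a^\lambda,b)$, where $a^\lambda=(1-\lambda)a+\lambda\tilde a$. By \eqref{eq:z}, $z=\partial_\lambda w$ satisfies $\cL z=-\eta'H_\delta$. Lemma~\ref{lem:comm} then gives
\begin{equation}\label{eq:key}
\cL\big(z+\eta H_\delta\big)=-\eta\,(b+\delta)\,\cQ[H_\delta].
\end{equation}
Since $\eta(0)=\eta(N)=0$, the function $z+\eta H_\delta$ vanishes at $s=0$ and equals $z$ at $s=N$.

\medskip\noindent
\emph{Step 1. Proof of \textup{(i)}.} Let $Y_\pm=\pm(z+\eta H_\delta)+\rho\,\Phi_\delta$. By \eqref{eq:key}, Lemma~\ref{lem:comm} and \eqref{eq:Q2},
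\[
\cL Y_\pm\le\rho\,(b+\delta)\big(|\cQ[H_\delta]|-\cQ[\Phi_\delta]\big)+\rho\,\Gamma a^\lambda
\le\rho\big(dK(b+\delta)+\Gamma a^\lambda\big).
\]
The maximum principle \eqref{eq:mp} yields
\[
|z(x,N)|\le\rho\big(\osc\Phi_\delta+\Gamma T+dK(\beta+N\delta)\big).
\]
We integrate over $\lambda\in[0,1]$ and let $\delta\to0$, using Lemma~\ref{lem:reg}(ii) and $\osc\Phi_\delta\to\osc\Phi$.

\medskip\noindent
\emph{Step 2. Proof of \textup{(ii)}.} By \eqref{eq:Q3} and $0\le\eta\le\rho$, the right-hand side of \eqref{eq:key} is at most $dK_*\rho\,(b+\delta)$. Hence $z(x,N)\le dK_*\rho\,(\beta+N\delta)$, and we conclude as in Step~1.

\medskip\noindent
\emph{Step 3. Proof of \textup{(iii)}.} Now use the schedule $(a,\lambda b)$, so that $\cL z=b\Delta w$. For $\lambda,\mu>0$, Lemma~\ref{lem:comm} gives
\begin{align*}
\cL\Big(\pm z+\frac\mu2|Dw|^2\Big)
&\le b\big(\sqrt d\,|D^2w|-\mu\lambda|D^2w|^2\big)+\mu a\Lambda R_0(R_0+2)\\
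&\le\frac{d\,b}{4\mu\lambda}+\mu a\Lambda R_0(R_0+2).
\end{align*}
Thus $|z(x,N)|\le\mu C_1+d\beta/(4\mu\lambda)$. The infimum over $\mu$ is $\sqrt{C_1d\beta/\lambda}$. We integrate in $\lambda$, let $\delta\to0$, and use $\cT[a,0]=\SJ_t$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:holder}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $i$, let $N=2i$, and take
\begin{equation}\label{eq:lie}
a=(0,h,\dots,0,h),\qquad\tilde a=(h,0,\dots,h,0),\qquad b=(0,\eps h,\dots,0,\eps h).
\end{equation}
Then $\cT[a,b]u_0=u(\cdot,t_i)$ and $\cT[\tilde a,b]u_0=v(\cdot,t_i)$. Also $0\le\eta\le\rho=h$ and $\beta\le\eps T$. We apply Proposition~\ref{prop:schedules}(i), and we apply part (iii) to each of the two schedules. This gives
\begin{equation}\label{eq:full}
E\le\min\Big\{h\,(\osc\Phi+\Gamma T+dK\eps T),\ 4\sqrt{C_1d\eps T}\Big\},
\end{equation}
which proves \eqref{eq:rate}.

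Only the convexity conditions on $Q_R$, with $R$ as in \eqref{eq:R}, were used. In the setting of \eqref{eq:explicit} we have $\Lambda=0$ and $R=L+1$, and we may take $\Phi=M|p|^2/2$ and $K=0$. Then $\Gamma=0$, $\osc\Phi=ML^2/2$ and $C_1=L^2/2$, so \eqref{eq:explicit} follows from \eqref{eq:full}.
\end{proof}

\begin{rmk}
The same proof gives \eqref{eq:full} for variable steps of length at most $h$ and for the reversed scheme $\SJ_h\circ\SH_h$. It also applies to Strang splitting, with $\rho=h/2$.
\end{rmk}

\begin{proof}[Proof of Corollary \ref{cor:holder}]
Let $\kappa=\sqrt{h/T}\le1$, and let $H^\kappa$ be the mollification of $H$ at scale $\kappa$ by an even kernel. It satisfies \A1 with $2\Lambda$, and we define $R_0,R$ with this constant. On $Q_R$,
\[
|H-H^\kappa|\le C\kappa^{1+\gamma},\qquad|DH^\kappa|\le C,\qquad|D^2H^\kappa|\le K:=C\kappa^{\gamma-1}.
\]
Taking $\Phi=K|p|^2/2$ in \eqref{eq:full}, we see that the splitting error for $H^\kappa$ is at most $Ch\kappa^{\gamma-1}$. By comparison and the gradient bound, replacing $H$ by $H^\kappa$ changes any $\cT[a,b]u_0$ by at most $T\sup_{Q_R}|H-H^\kappa|$. Hence $E\le C(\kappa^{1+\gamma}+h\kappa^{\gamma-1})\le Ch^{(1+\gamma)/2}$.
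\end{proof}

\subsection{The convex case and proof of Proposition \ref{prop:convex}}

\begin{proof}[Proof of Proposition \ref{prop:convex}]
Put $\omega=dK_*T\eps h$. Proposition~\ref{prop:schedules}(ii), applied to \eqref{eq:lie}, gives
\begin{equation}\label{eq:below}
v(\cdot,t_i)\le u(\cdot,t_i)+\omega .
\end{equation}
Now keep $a$ and $\tilde a$, but take $b=(\eps h,0,\dots,\eps h,0)$. Then $(\tilde a,b)$ produces the exact solution and $(a,b)$ produces the reversed scheme. Therefore
\[
u(\cdot,t_i)\le(\SJ_h\circ\SH_h)^iu_0+\omega .
\]
We apply $\SH_h$ and use $\SH_h\circ(\SJ_h\circ\SH_h)^i=(\SH_h\circ\SJ_h)^i\circ\SH_h$ to obtain
\begin{equation}\label{eq:above}
\SH_hu(\cdot,t_i)\le v(\cdot,t_i)+\sup\big(\SH_hu_0-u_0\big)+\omega .
\end{equation}

For Lipschitz $g$ we have $\|\SH_hg-g\|_\infty\le\Lip(g)\sqrt{2d\eps h}$. So \eqref{eq:above} implies
\[
u(\cdot,t_i)-v(\cdot,t_i)\le(R_0+L)\sqrt{2d\eps h}+\omega\le C\sqrt{\eps h}.
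\]
Together with \eqref{eq:below} and Theorem~\ref{thm:main}, this proves (i).

In case (ii), $\SH_hu_0\le u_0+K_0\eps h$, and $\SH_h$ preserves integrals over $\T^d$. Let $f=u(\cdot,t_i)-v(\cdot,t_i)$. Then \eqref{eq:above} gives $\int_{\T^d}f\le K_0\eps h+\omega$, while \eqref{eq:below} gives $|f|\le f+2\omega$. Hence $\|f\|_{L^1(\T^d)}\le K_0\eps h+3\omega$.
\end{proof}

\section{Optimality of the Error Estimates}\label{sec:sharp}

In this section $d=1$ and $\eps>0$. We put $\sigma=\sqrt{2\eps h}$, so that $\SH_hg(x)=\mathbb E\,g(x+\sigma Z)$.

\subsection{The quadratic Hamiltonian}
For $H=p^2/2$, the Hopf--Lax and Cole--Hopf formulas read
\[
\SJ_hg(x)=\min_y\Big\{g(y)+\frac{(x-y)^2}{2h}\Big\},\qquad
u(\cdot,t)=-2\eps\log\SH_t\big(e^{-u_0/(2\eps)}\big).
\]

\begin{proof}[Proof of Theorem \ref{thm:sharp}\textup{(iii)}]
Put $s=\sigma/(2\eps)$ and $y=s\sqrt{2/\pi}=\sqrt{h/(\pi\eps)}$. Since $\SJ_hu_0=-|x|-h/2$, we have $v(0,h)=-h/2-2\eps y$. On the other hand,
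\[
\mathbb E\,e^{s|Z|}=e^{s^2/2}\big(1+\mathbb P(|Z|\le s)\big)\le e^{s^2/2}(1+y),
\]
so $u(0,h)\ge-h/2-2\eps\log(1+y)$. It follows that
\[
u(0,h)-v(0,h)\ge2\eps\int_0^y\frac{r\,dr}{1+r}\ge\frac{\eps y^2}{1+y}=\frac{h}{\pi(1+y)}\ge\frac1{2\pi}\min\{h,\sqrt{\eps h}\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}\textup{(iv)}]
Let $\ell=(h^2\eps)^{1/3}\ge h$ and $u_0(x)=\operatorname{dist}(x,2\ell\mathbb Z)$. Write $\langle\cdot\rangle$ for the mean over a period. We have $\SJ_hu_0\le u_0$ everywhere, and $\SJ_hu_0\le u_0-h/2$ where $u_0\ge h$. Neither substep increases the mean, so for $i\ge1$,
\[
\langle v(\cdot,t_i)\rangle\le\frac\ell2-\frac h2\Big(1-\frac h\ell\Big).
\]
Put $r=\ell/(4\eps)$. By Jensen's inequality and $\sinh r\le re^{r^2/6}$,
\[
\langle u(\cdot,t_i)\rangle\ge-2\eps\log\big\langle e^{-u_0/(2\eps)}\big\rangle
=\frac\ell2-2\eps\log\frac{\sinh r}{r}\ge\frac\ell2-\frac{\ell^2}{48\eps}.
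\]
We subtract these bounds and use $h^2/\ell=\ell^2/\eps=h(h/\eps)^{1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}\textup{(v)}]
We use the comparison function of \cite{BNTT}. For $t=t_{i-1}+\tau$ with $\tau\in[0,h]$, set $\zeta=\SJ_\tau v(\cdot,t_{i-1})$ and $q(\cdot,t)=\SH_\tau\zeta$. Along characteristics, $\zeta_{xx}$ solves $y'=-y^2$, and the heat step does not increase the supremum norm of the second derivative. So $\zeta$ stays smooth and
\[
|\zeta_{xx}|,\ |q_{xx}|\le(2T-t)^{-1}\le1/T .
\]
The maximum principle gives the same bound for $u_{xx}$. The difference $f=u-q$ solves
\[
f_t+\tfrac12(u_x+q_x)f_x-\eps f_{xx}=G:=\tfrac12\big(\SH_\tau(\zeta_x^2)-(\SH_\tau\zeta_x)^2\big)\ge0,\qquad f(\cdot,0)=0 .
\]
Hence $f\ge0$ and $\frac d{dt}\int_\T f\ge\int_\T G-\frac1T\int_\T f$. This gives $\int_\T f(\cdot,T)\ge e^{-1}\int_0^T\!\int_\T G$.

Since $\zeta_x$ has mean zero, Parseval's identity shows that
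\[
\int_\T G\ge\tfrac12\big(1-e^{-8\pi^2\eps\tau}\big)\|\zeta_x\|_{L^2(\T)}^2\ge c(T)\,\eps\tau\,(\osc\zeta)^2 .
\]
Moreover $\|\zeta-u_0\|_\infty\le t\,(\Lip(u_0)^2/2+1/T)$. So there is $h_0\in(0,T]$, depending only on $u_0$ and $T$, such that $\osc\zeta\ge\frac12\osc u_0$ for $t\le h_0$. If $h\le h_0$, at least $h_0/(2h)$ full steps lie in $[0,h_0]$. Each of them contributes at least $c(T,u_0)\,\eps h^2$ to the integral of $G$, and the claim follows.
\end{proof}

\subsection{An oscillating Hamiltonian}
The next example uses a Hamiltonian with many zeros. Affine functions with these slopes are stationary under the first-order step. That step therefore cannot undo what the heat step gains on a maximum of such functions. In the exact equation, the gradient must pass through the regions between the zeros, and this slows the growth of the solution.

\begin{lem}\label{lem:osc}
Let $1\le j\le n$, $m=\lceil\sqrt{2j}\,\rceil$ and $\kappa>0$. For $H(p)=\kappa\sin^2(\pi mp)$ and $u_0=|x|$,
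\begin{equation}\label{eq:two}
v(0,t_j)\ge\tfrac13\sqrt{\eps t_j},\qquad u(0,t_j)\le2\big(\eps^2t_j/\kappa\big)^{1/3}.
\end{equation}
In particular, if $\eps\le12^{-6}\kappa^2t_j$, then $E\ge\frac16\sqrt{\eps t_j}$.
\end{lem}

\begin{proof}
Note that $2j\le m^2\le4j$.

\medskip\noindent
\emph{Step 1. Lower bound for $v$.} For $r\ge0$ and integers $|k|\le m$, let
\[
\phi_{k,r}(x)=\frac km\,x+\frac r2\Big(1-\frac{k^2}{m^2}\Big),\qquad\psi_r=\max_{|k|\le m}\phi_{k,r}.
\]
Then $\psi_0=u_0$ and $\psi_r(0)=r/2$. Since $H(k/m)=0$, each $\phi_{k,r}$ is fixed by $\SJ_h$. By monotonicity, $\SJ_h\psi_r\ge\psi_r$. We claim that
\begin{equation}\label{eq:gain}
\SH_h\psi_r\ge\psi_{r+\sigma/m}\qquad\text{for }0\le r\le m\sigma/2 .
\end{equation}
For $|k|<m$,
\[
\psi_r\ge\max\{\phi_{k-1,r},\phi_{k+1,r}\}=\phi_{k,r}+\frac1m\Big(\Big|x-\frac{rk}m\Big|-\frac r{2m}\Big).
\]
The heat step fixes affine functions, and $\mathbb E|y+\sigma Z|\ge\sigma\sqrt{2/\pi}$ for every $y$. Therefore
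\[
\SH_h\psi_r\ge\phi_{k,r}+\frac\sigma m\Big(\sqrt{\frac2\pi}-\frac14\Big)\ge\phi_{k,r}+\frac\sigma{2m}\ge\phi_{k,r+\sigma/m}.
\]
For $k=\pm m$, the function $\phi_{k,r}=\pm x$ does not depend on $r$ and lies below $\SH_h\psi_r$. This proves \eqref{eq:gain}.

Since $j\sigma/m\le m\sigma/2$, induction gives $v(\cdot,t_j)\ge\psi_{j\sigma/m}$. Thus
\[
v(0,t_j)\ge\frac{j\sigma}{2m}\ge\frac{\sqrt{2\eps t_j}}4\ge\frac13\sqrt{\eps t_j}.
\]

\medskip\noindent
\emph{Step 2. Upper bound for $u$.} For $\nu>0$, let $W$ solve
\[
\eps W''=H(W')+\nu,\qquad W(0)=W'(0)=0 .
\]
This function is even, convex and nonnegative. Its slope reaches $1$ at the point
\[
X=\eps\int_0^1\frac{dp}{H(p)+\nu}=\frac{\eps}{\sqrt{\nu(\nu+\kappa)}}\le\frac\eps{\sqrt{\nu\kappa}}.
\]
Redefine $W(x)=W(X)+|x|-X$ for $|x|\ge X$. Now $W$ is Lipschitz, $C^1$ and piecewise $C^2$, and $W+X\ge|x|$.

Since $H(\pm1)=0$, we have $\nu+H(W')-\eps W''\ge0$ on each piece, up to its endpoints. So $W(x)+X+\nu t$ is a viscosity supersolution of \eqref{eq:main}, and
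\[
u(0,t_j)\le\nu t_j+\frac{\eps}{\sqrt{\nu\kappa}} .
\]
The choice $\nu=\big(\eps^2/(\kappa t_j^2)\big)^{1/3}$ gives the second bound in \eqref{eq:two}. That bound equals $2\sqrt{\eps t_j}\,\big(\eps/(\kappa^2t_j)\big)^{1/6}$, which implies the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}\textup{(i)} and \textup{(ii)}]
(i) Let $c_*=12^{-6}(8\pi^2)^{-2}$. If $\eps>c_*h$, part (iii) gives $E\ge\sqrt{c_*}\,h/(2\pi)$. If $\eps\le c_*h$, we apply Lemma~\ref{lem:osc} with
\[
j=\min\big\{n,\lfloor c_*h/\eps\rfloor\big\},\qquad\kappa=\frac1{2\pi^2m^2}\ge\frac1{8\pi^2j}.
\]
Then $|H''|\le1$ and $12^{-6}\kappa^2t_j\ge c_*h/j\ge\eps$. Since $\eps t_j\ge\min\{\eps T,c_*h^2/2\}$, we get $E\ge c\min\{h,\sqrt{\eps T}\}$.

(ii) Apply the lemma with $j=n$, $\kappa=m^{-1-\gamma}$ and $\eps=12^{-6}\kappa^2$. We have
\[
|H|\le1,\qquad|H'|\le\pi m^{-\gamma},\qquad|H''|\le2\pi^2m^{1-\gamma}.
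\]
So the $\gamma$-H\"older seminorm of $H'$ is at most $2\pi^2$, and $\|H\|_{C^{1,\gamma}}\le1+\pi+2\pi^2\le24$. Finally, $E\ge\frac16\sqrt\eps\ge c\,n^{-(1+\gamma)/2}$, because $m\le2\sqrt n$.
\end{proof}

\begin{rmk}
If bounded data are required, as in \cite{BNTT}, one can replace $\pm|x|$ by $\pm k\tanh(|x|/k)$. These functions are $1$-Lipschitz, and the one with the minus sign is semiconcave with constant at most $1/k$. By stability, the corresponding $u$ and $v$ converge locally uniformly as $k\to\infty$. So for large $k$, depending on the parameters, the lower bounds in \textup{(i)--(iii)} persist with their constants halved.
\end{rmk}

\section{Conclusion}\label{sec:conclusion}

For Lipschitz data, the worst-case splitting error has order $\min\{h,\sqrt{\eps T}\}$ under \A1--\A2, and order $\min\{h,\sqrt{\eps h}\}$ when \A3 also holds. The second statement answers the question on optimal rates in \cite{BNTT}. The first shows that order one, uniformly in the viscosity, extends to a large class of nonconvex and nonsmooth Hamiltonians.

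The nonconvex examples of Section~\ref{sec:sharp} oscillate on a scale that depends on $\eps$ and $h$. We have not determined the exact rate for a fixed smooth nonconvex Hamiltonian when $\eps\ll h$. Nor have we determined the best order for a merely Lipschitz Hamiltonian at a fixed positive viscosity.

\end{document}
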